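# Optimal Sliding Windows for On-Policy Reinforcement Learning in Periodic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-sliding-window return has been proposed as a substitute for the average return. The evidence for this comes from periodic locomotion tasks, while its guarantee requires mixing. We determine how much any window can achieve when motion is periodic. We consider finite MDPs with rewards in $[0,1]$ in which a reference state recurs at least every $p$ steps. We allow arbitrary fixed weights on the next $k$ rewards, and measure the worst average-return gap of a policy that is greedy for its own exact window values.

For deterministic transitions and policies, the flat window has gap at least $1-1/p$ at every length. The best window has gap $\exp(-(\pi+o(1))k/p)$ for $p\ll k\ll p^2$. Its gap remains at least $\exp(-O(1+k/p))$ until $k$ reaches $p-1+\sum_{q\le p}\varphi(q)\sim 3p^2/\pi^2$, where it **drops to zero**. Randomizing the length of a flat window also achieves zero gap, with maximal length below $0.309\,p^2$ for large $p$. However, it cannot reach the constant $3/\pi^2=0.3039\ldots$, and the obstruction comes from the zeros of the Riemann zeta function. With stochastic transitions and $p\ge5$, the optimal exponent is of order $k/p$ at all large lengths, so no finite window has zero gap.

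## 1 Introduction

On-policy reinforcement learning usually pursues long-run reward through a surrogate objective. Discounting is the common choice, but its preference for early rewards can harm continuing tasks (Zhang & Ross (2021)). Anonymous (n.d.) proposes the $k$-sliding-window return, which adds the next $k$ rewards with equal weights, together with the algorithm $k$SW-PPO. Theorem 4 of that work shows that its loss approximates the average-return loss when the chain is aperiodic and $k$ exceeds the mixing time.

However, the same work identifies its stationary tasks by the **periodicity** of their trajectories. An exactly periodic gait never mixes. A window cuts the gait at some phase, and an action that shifts this phase is credited with whatever reward crosses the edge of the window. Lengthening a flat window does not remove this effect, although reshaping it might. This leads to our question:

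*If every stride takes at most $p$ steps, how close to average-return optimality can a window of length $k$ bring a policy?*

We study this question in an idealized tabular model, with rewards in $[0,1]$ and exact policy evaluation. A window's gap is the worst suboptimality of a policy that greedy improvement leaves in place. Our contributions are as follows.

(1) For deterministic transitions and policies, we find the **optimal rate**. The best gap is $\exp(-(\pi+o(1))k/p)$ when $k/p\to\infty$ and $k/p^2\to0$. The lower bound covers all fixed real weights, including negative ones (Theorem 1).

(2) In the same setting, we find the **shortest exact window**. It is unique, and it reproduces the average-return advantage for all rewards (Theorem 2).

(3) We bound the **cost of achieving exactness by randomizing $k$**. Asymptotically, the length must grow by a factor bounded away from $1$, and a factor of $1.017$ suffices (Theorem 3).

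(4) For **stochastic transitions** and $p\ge5$, we prove upper and lower bounds with exponents of order $k/p$ at every length. The upper bound also holds for the average iterate of policy mirror ascent (Theorem 4).

## 2 Related Works

The bias of short-sighted objectives is usually controlled through mixing (Baxter & Bartlett (2001); Kakade (2001); Anonymous (n.d.)). A discount factor close enough to one is exactly optimal, but the required factor depends on the numerical precision of the MDP (Grand-Clément & Petrik (2023)). Our exact windows depend only on $p$. Fixed-horizon values were studied by De Asis et al. (2020), and policies greedy for their own finite forecasts resemble the equilibria of Jehiel (1995). Periodicity can also be handled by making the chain lazy (Schweitzer (1971)) or by separating its persistent modes during evaluation (Xu & Aggarwal (2026)).

Tapering is a classical remedy for oscillation. Smooth windows improve sensitivity estimates for limit cycles (Krakos et al. (2012)) and averages along quasiperiodic orbits (Das & Yorke (2018)). The upper bound in Theorem 1 uses the window of Dolph (1946), which is optimal against a continuous band of frequencies. That optimality does not give our lower bound, because gaits of period at most $p$ have only finitely many frequencies. Indeed, a long enough window cancels all of them.

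The number of these frequencies also governs Sun's (2005) extension of the periodicity theorem of Fine & Wilf (1965). The same dimension count underlies Theorem 2. Steinberger (2012) studies the least degree of a multiple of one cyclotomic polynomial with nonnegative coefficients, and Billey & Swanson (2024) survey cyclotomic products with such coefficients. Theorem 3 concerns Steinberger's question for all orders up to $p$ at once. Its construction is the polynomial analogue of a multinomial coefficient of Hanson (1972). To our knowledge, the lower bounds in Theorems 1, 3 and 4 are new.

## 3 Preliminaries

An MDP has finite state and action sets, a transition kernel $P$, and rewards $r(s,a)\in[0,1]$. The available actions may depend on the state. We write $\sigma$ for a stationary policy and reserve $\pi$ for the constant. The policy induces a transition matrix $P_\sigma$ and a reward vector $r_\sigma$.

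We write $\varphi$ for Euler's totient, $\Phi_q$ for the $q$-th cyclotomic polynomial, $\mathbf e(\theta)=e^{2\pi i\theta}$, and $\|\theta\|$ for the distance to the nearest integer.

### 3.1 Average Return

**Definition 1** (Cyclic MDP). *For $p\ge2$, an MDP is $p$-cyclic if it has a state $o$ such that, from every initial state and under all actions, one of $s_0,\dots,s_{p-1}$ equals $o$ almost surely.*

The state $o$ marks the start of a stride. The agent may influence both the rewards and the duration of the stride. Each policy has a unique stationary distribution $d^\sigma$ and a gain $\rho^\sigma=\mathbb E_{d^\sigma}[r_\sigma]$. Let $\rho^*=\max_\sigma\rho^\sigma$. The average-return advantage is

$$\bar A^\sigma(s,a)=r(s,a)-\rho^\sigma+\mathbb E_{s'\sim P(\cdot|s,a)}[\bar V^\sigma(s')]-\bar V^\sigma(s).$$

Here $\bar V^\sigma$ solves the Poisson equation $\bar V^\sigma=r_\sigma-\rho^\sigma+P_\sigma\bar V^\sigma$, which determines it up to a constant.

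### 3.2 Windowed Return

A *window* is an absolutely summable real sequence $w=(w_t)_{t\ge0}$ with $w_0=1$. It has length at most $k$ if $w_t=0$ for $t\ge k$. Define

$$Q_w^\sigma(s,a)=\mathbb E_{\sigma,P}\Big[\sum_{t\ge0}w_t\,r(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big],$$

together with $V_w^\sigma(s)=\mathbb E_{a\sim\sigma}[Q_w^\sigma(s,a)]$ and $A_w^\sigma=Q_w^\sigma-V_w^\sigma$. The *flat* window $w_t=\mathbf 1\{t<k\}$ gives the $k$-sliding-window return.

We encode a window by its decrements:

$$m_t=w_t-w_{t+1},\qquad m(z)=\sum_{t\ge0}m_tz^t.$$

Windows of length at most $k$ correspond exactly to real polynomials $m$ of degree less than $k$ with $m(1)=1$. A window is *monotone* if every $m_t\ge0$. Its return is then the expected return of a flat window whose length is $t+1$ with probability $m_t$.

**Definition 2** (Stable policies and gap). *A policy is stable if $A_w^\sigma(s,a)\le0$ for all $s,a$. The gap $\mathrm{Gap}_p(w)$ is the supremum of $\rho^*-\rho^\sigma$ over deterministic $p$-cyclic MDPs and their deterministic stable policies. Its infimum over windows of length at most $k$ is $E(k,p)$. The infimum over monotone windows of length at most $k$ is $E^+(k,p)$.*

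## 4 Optimal Sliding Windows

### 4.1 From Policy Improvement to Equidistribution

We begin with a performance difference lemma, which adapts the idea behind the gain bounds of Odoni (1969).

**Lemma 1** (Performance difference). *In a $p$-cyclic MDP, let $\varepsilon^\sigma=m(P_\sigma)r_\sigma-\rho^\sigma$. For all policies $\sigma,\sigma'$,*

$$\rho^{\sigma'}-\rho^\sigma=\mathbb E_{s\sim d^{\sigma'},\,a\sim\sigma'}\big[A_w^\sigma(s,a)+\varepsilon^\sigma(s)\big].$$

On a gait of period $q$, the error $\varepsilon^\sigma$ depends on how evenly the end of the window is spread over the phases. Define

$$\nu_{q,j}=\sum_{t\equiv j\ (\mathrm{mod}\ q)}m_t,\qquad \Delta_q=\frac12\sum_{j=0}^{q-1}\Big|\nu_{q,j}-\frac1q\Big|,\qquad \Delta=\max_{2\le q\le p}\Delta_q.$$

**Lemma 2** (Gap and equidistribution). *Every window satisfies the following.*

*(i) $\mathrm{Gap}_p(w)\ge\Delta/(1+\Delta)$. If $w$ is monotone, then $\mathrm{Gap}_p(w)\ge\Delta$.*

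*(ii) $\mathrm{Gap}_p(w)\ge\min\{1,|w_j-1|\}/(2p)$ for $1\le j<p$.*

*(iii) If $w_0=\dots=w_{p-1}=1$, then $|\varepsilon^\sigma|\le\Delta$ for every deterministic policy in a deterministic $p$-cyclic MDP. In particular, $\mathrm{Gap}_p(w)\le\Delta$.*

For a flat window, $\nu_{p,\cdot}$ is a point mass. Its gap is therefore at least $1-1/p$, **whatever its length**. For discounting, $w_t=\gamma^t$, each even $q\le p$ gives a gap of at least

$$\frac{1-\gamma^{q/2}}{2(1+\gamma^{q/2})}\sim\frac{q(1-\gamma)}8\qquad(\gamma\to1).$$

**Remark 1.** *The example proving (i) can be made strictly stable at an arbitrarily small cost in gap. For a finite window, it then survives a small probability of a uniform reset at each step, because window values and unichain gains are continuous in $P$. The resulting MDP is ergodic, with Dobrushin coefficient below one. Thus the requirement that $k$ exceed the mixing time in Theorem 4 of Anonymous (n.d.) cannot be replaced by ergodicity alone.*

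### 4.2 The Optimal Rate

Define

$$\Sigma_p=\sum_{q=1}^p\varphi(q),\qquad K(p)=p-1+\Sigma_p=\Big(\frac3{\pi^2}+o(1)\Big)p^2.$$

**Theorem 1** (Optimal gap at a given length). *There is an absolute constant $C$ such that, for $p\ge3$ and $1\le k<K(p)$,*

$$e^{-C(1+k/p)}\le E(k,p)\le E^+(k,p)\le e^{2\pi-\pi k/p}.$$

*If $k/p\to\infty$ and $k/p^2\to0$, then both $E(k,p)$ and $E^+(k,p)$ equal $\exp(-(\pi+o(1))k/p)$.*

In this regime, each additional stride in the window reduces the gap by a factor of about $e^\pi$, on the logarithmic scale. Negative weights do not improve this rate.

Theorem 1 concerns the worst stable policy. A related obstruction holds from every initialization. We state it for policy mirror ascent, a standard tabular idealization of PPO:

$$\sigma_{i+1}(a|s)\propto\sigma_i(a|s)\exp\big(\eta A_w^{\sigma_i}(s,a)\big).\tag{1}$$

**Proposition 1** (Failure from every initialization). *Let $w$ be monotone, of length at most $k$, with $\Delta>0$. There is a deterministic $p$-cyclic MDP in which every stable policy, randomized or not, has $\rho^*-\rho^\sigma\ge\Delta^2/(16pk^2)$. The same bound holds for $\limsup_i(\rho^*-\rho^{\sigma_i})$ under (1), for every $\eta>0$ and every initial policy of full support.*

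In the asymptotic regime of Theorem 1, its proof shows that this bound is at least $k^{-3}\exp(-(2\pi+o(1))k/p)$.

### 4.3 The Shortest Exact Window

The lower bound in Theorem 1 holds up to length $K(p)-1$. One more step removes the gap. Let $L_p(z)=\prod_{q=2}^p\Phi_q(z)$, which has degree $\Sigma_p-1$.

**Theorem 2** (Exact windows). *For a window of finite length, the following are equivalent.*

*(a) $\mathrm{Gap}_p(w)=0$.*

*(b) $A_w^\sigma=\bar A^\sigma$ for every deterministic policy in every deterministic $p$-cyclic MDP.*

*(c) $z^{p-1}L_p(z)$ divides $m(z)$.*

*The unique shortest such window has length $K(p)$, and is given by $m(z)=z^{p-1}L_p(z)/L_p(1)$.*

We call these windows *exact*. The shortest one need not be monotone, so it need not arise from randomizing $k$. Let $K^+(p)$ be the least length of a monotone exact window.

**Theorem 3** (Cost of randomizing the length).

$$\frac3{\pi^2}<\liminf_{p\to\infty}\frac{K^+(p)}{p^2}\le\limsup_{p\to\infty}\frac{K^+(p)}{p^2}<0.309.$$

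The upper bound has a simple sampler: shuffle a particular word of length $p$, count its inversions, and add $p$. The strict lower bound uses the prime number theorem and the existence of a nontrivial zero of $\zeta$. It does not assume the Riemann hypothesis.

**Remark 2.** *By Gordan's theorem of the alternative, $K^+(p)-p$ is the longest run of strictly positive values that a sum of zero-mean periodic sequences with periods at most $p$ can have. Theorem 3 therefore also bounds this length.*

### 4.4 Stochastic Transitions

Random stride durations rule out exactness, but the exponent remains of order $k/p$.

**Theorem 4** (Stochastic cyclic MDPs). *Let $p\ge5$ and $k\ge1$.*

*(i) For every window of length at most $k$, some $p$-cyclic MDP has a deterministic stable policy with $\rho^*-\rho^\sigma\ge6^{-9}e^{-36k/p}$.*

*(ii) There is a monotone window of length at most $k$ for which every stable policy in every $p$-cyclic MDP has $\rho^*-\rho^\sigma\le2^{-\lfloor k/(4p)\rfloor}$. Suppose each state has at most $\bar a\ge2$ actions. With this window, uniform initialization and $\eta=k^{-1}\sqrt{8\log\bar a/T}$, update (1) satisfies*

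$$\frac1T\sum_{i=1}^T(\rho^*-\rho^{\sigma_i})\le2^{-\lfloor k/(4p)\rfloor}+k\sqrt{\frac{\log\bar a}{2T}}.$$

## 5 Worked Examples

For $p=3$, we have $L_3(z)=1+2z+2z^2+z^3$. Drawing the window length from $\{3,4,5,6\}$ with probabilities $(1,2,2,1)/6$ therefore gives zero gap. Every fixed length has gap at least $2/3$.

Anonymous (n.d.) uses $k=50$ for most of its locomotion tasks. Since $K(10)=41$ and $K(11)=52$, an exact window fits within this length precisely when $p\le10$.

Let $M$ be the Mertens function, the partial sum of the Möbius function. By equation (6) below, the coefficient of $z$ in $L_p$ is $1-M(p)$. Since $M(95)=2$, the shortest exact window for $p=95$ is not monotone. Theorem 3 shows that, for all large $p$, restoring monotonicity takes a positive fraction of the whole length.

## 6 Conclusion

We have measured how far the sliding-window return can be improved in cyclic environments. A flat window gives almost no guarantee, whereas a suitable random length gives a gap exponentially small in $k/p$. For deterministic transitions and policies, we found the sharp exponent for $p\ll k\ll p^2$ and the exact length at which the gap vanishes.

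The lower bounds concern fixed weights. They do not cover adaptive stopping or bootstrapped critics. It remains open whether $K^+(p)/p^2$ converges, and to what value.

## A Proof of Lemma 1

Let $U=\sum_{t\ge0}w_{t+1}P_\sigma^tr_\sigma$. Then $Q_w^\sigma(s,a)=r(s,a)+\mathbb E[U(s')\mid s,a]$ and $V_w^\sigma-U=m(P_\sigma)r_\sigma$. Hence

$$A_w^\sigma(s,a)=r(s,a)+\mathbb E[U(s')\mid s,a]-U(s)-\rho^\sigma-\varepsilon^\sigma(s).\tag{2}$$

Average over $s\sim d^{\sigma'}$ and $a\sim\sigma'$. The two terms in $U$ cancel by stationarity, which proves the lemma. $\square$

We will use the following special case of (2). If an action *wait* at $o$ pays $b$ and stays at $o$, then

$$A_w^\sigma(o,\mathrm{wait})=b-\big(m(P_\sigma)r_\sigma\big)(o).\tag{3}$$

## B Proof of Lemma 2

(i) Choose $q$ with $\Delta_q=\Delta$. Take states $0,\dots,q-1$ with $o=0$. At state $j$, the action *go* pays $x_j$ and moves to $j+1$ modulo $q$. State $0$ also has the action *wait*, with reward $b$. This MDP is deterministic and $p$-cyclic.

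Always going has gain $\bar x=q^{-1}\sum_jx_j$, and always waiting has gain $b$. By (3), always going is stable when $b\le\sum_j\nu_{q,j}x_j$. Set

$$x_j=c\,\mathbf 1\{\nu_{q,j}>1/q\},\qquad b=\sum_j\nu_{q,j}x_j=\bar x+c\Delta.$$

The rewards lie in $[0,1]$ for $c=1/(1+\Delta)$, and also for $c=1$ if $w$ is monotone. The gap is at least $c\Delta$. When $\Delta>0$, lowering $b$ slightly makes stability strict.

(ii) Let two strides of length $p$ meet only at $o$. Put $u=|w_j-1|$, $v=\min\{1,u\}$ and $\tau=\operatorname{sign}(w_j-1)$. Let $d_j=\tau/2$ and $d_0=-(\tau+v)/2$, and let all other $d_t$ be zero.

At step $t$, the first stride pays $\max\{d_t,0\}$ and the second pays $\max\{-d_t,0\}$. The two actions at $o$ have the same continuation after time $p$. Their window values therefore differ by $\sum_tw_td_t=(u-v)/2\ge0$, so the first stride is stable. Its gain is smaller by $v/(2p)$.

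(iii) Here $m_t=0$ for $t<p-1$. From time $p-1$ onward, the rewards of a deterministic policy are periodic, with some period $q\le p$ and mean $\rho^\sigma$. Thus $\varepsilon^\sigma(s)=\sum_j(\nu_{q,j}-1/q)x_j$ for some $x_j\in[0,1]$. The coefficients sum to zero, so $|\varepsilon^\sigma(s)|\le\Delta$. Lemma 1 with an optimal $\sigma'$ bounds the gap. $\square$

## C Proof of Theorem 1

We first pass to roots of unity and construct the upper bound. We then prove the lower bound separately for $k\ll p^2$ and for $k$ of order $p^2$.

Let $Z_p$ be the set of roots of unity of orders $2,\dots,p$. If $\xi^q=1$ and $\xi\ne1$, then $m(\xi)=\sum_j(\nu_{q,j}-1/q)\xi^j$. The triangle inequality, Cauchy–Schwarz and Parseval give

$$\max_{\xi^q=1,\ \xi\ne1}|m(\xi)|\le2\Delta_q\le\Big(\sum_{\xi^q=1,\ \xi\ne1}|m(\xi)|^2\Big)^{1/2}.\tag{4}$$

Let $T_N$ be the Chebyshev polynomial. For $0\le x<\pi/2$, we have $x\le\operatorname{arcosh}(\sec x)\le\tan x$. Hence $\frac12e^{Nx}\le T_N(\sec x)\le e^{N\tan x}$.

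We use the Remez inequality of Tikhonov & Yuditskii (2020). Suppose a complex polynomial $g$ has degree at most $N$, and $|g(\mathbf e(\theta))|\le1$ outside a subset of $\mathbb R/\mathbb Z$ of measure at most $\beta<1$. Then

$$\max_{|z|=1}|g(z)|\le T_N\big(\sec(\pi\beta/2)\big)\le\exp\big(N\tan(\pi\beta/2)\big).\tag{5}$$

**Lemma 3** (Dolph's window). *For an integer $\ell\ge0$ and $0<\alpha<1/2$, there is a polynomial $W_{\ell,\alpha}$ of degree $\ell$ with nonnegative coefficients summing to one, such that $|W_{\ell,\alpha}(\mathbf e(\theta))|\le2e^{-\pi\alpha\ell}$ whenever $\|\theta\|\ge\alpha$.*

*Proof.* Define

$$W_{\ell,\alpha}(\mathbf e(\theta))=\mathbf e(\ell\theta/2)\,\frac{T_\ell(\cos\pi\theta/\cos\pi\alpha)}{T_\ell(\sec\pi\alpha)}.$$

By the parity of $T_\ell$, this is a polynomial of degree $\ell$ in $\mathbf e(\theta)$, with value one at $1$. The stated bound follows from $|T_\ell|\le1$ on $[-1,1]$.

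Nonnegative combinations of Chebyshev polynomials are closed under differentiation and under multiplication by $x$. For $a\ge1$, the expansion $T_\ell(ax)=\sum_j(a-1)^jx^jT_\ell^{(j)}(x)/j!$ is therefore such a combination. This proves that the coefficients are nonnegative. $\square$

A *Farey gap* is an open interval between consecutive rationals of denominator at most $p$.

**Lemma 4** (Total length of nearby gaps). *Any $D$ Farey gaps that meet a given interval of length $2R/p$ have total length at most $\frac2p\big(1+4\sqrt{(2R+2)D/p}\big)$.*

*Proof.* Consecutive Farey fractions with denominators $b\le b'$ are at distance $1/(bb')$ and satisfy $b+b'>p$. Their gap thus has length at most $\min\{1/p,\,2/(bp)\}$.

Assign each gap to its endpoint of smaller denominator. Each endpoint receives at most two gaps, and all these endpoints lie in an interval of length $(2R+2)/p$. List their denominators as $b_1\le b_2\le\cdots$. The first $i$ endpoints are at least $b_i^{-2}$ apart, so $b_i^2\ge(i-1)p/(2R+2)$. The total length is at most

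$$\frac2p+\sum_{i=2}^{D}\frac4p\sqrt{\frac{2R+2}{(i-1)p}}\le\frac2p+\frac8p\sqrt{\frac{(2R+2)D}p}.\qquad\square$$

**Lemma 5** (Polynomials at roots of unity). *For every $\delta\in(0,1)$ there are $n_0\ge1$ and $c>0$ with the following property. If $n_0p\le N\le cp^2$, every complex polynomial $g$ of degree at most $N$ satisfies*

$$\max_{Z_p}|g|\ge e^{-(\pi+\delta)N/p}\max_{|z|=1}|g(z)|.$$

*Proof.* Put $n=N/p$, $\epsilon=e^{-(\pi+\delta)n}$ and $f(\theta)=g(\mathbf e(\theta))$. Normalize so that $\max|f|=|f(\theta_0)|=1$. Suppose that $|g|\le\epsilon$ on $Z_p$.

We will choose $R\ge1$ large, then $c$ small, and then $n_0$ large. Since $p\ge1/c$, we may assume $p>2R$. Let $J=[\theta_0-R/p,\ \theta_0+R/p]$.

We first show that $f$ is small on most of $J$. Let $\tilde f$ be its Taylor polynomial at $\theta_0$ of degree less than $D=\lceil50Rn\rceil$. Bernstein's inequality gives $|f^{(D)}|\le(2\pi N)^D$. Since $2\pi e^2<50$, on $J$ we have

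$$|f-\tilde f|\le\frac{(2\pi Rn)^D}{D!}\le e^{-D}\le\epsilon.$$

Let $B=\{\theta\in J:|\tilde f(\theta)|>2\epsilon\}$, so that $|f|\le3\epsilon$ on $J\setminus B$. The real polynomial $|\tilde f|^2$ has degree at most $2D-2$, so $B$ consists of at most $2D-1$ intervals.

The set $B$ contains no noninteger rational of denominator at most $p$, and it contains at most one integer. Up to one point, it is therefore covered by at most $2D$ Farey gaps that meet $J$. Lemma 4 and $D\le51Rn$ give

$$|B|\le\frac2p\big(1+81R\sqrt c\big).$$

Next we suppress $f$ outside $J$. Let $\ell=\lceil2N/R\rceil\le3N/R$, and define

$$h(z)=g(z)\,W_{\ell,R/p}\big(z\,\mathbf e(-\theta_0)\big).$$

The second factor has modulus at most one on the circle, and at most $2e^{-2\pi n}\le2\epsilon$ outside $\mathbf e(J)$. Thus $|h|\le3\epsilon$ on the circle outside $\mathbf e(B)$, whereas $|h(\mathbf e(\theta_0))|=1$. By (5),

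$$1\le3\epsilon\exp\Big(N(1+3/R)\tan\frac{\pi(1+81R\sqrt c)}p\Big).$$

Choose $R$ large and then $c$ small, so that the exponent is at most $(\pi+\delta/2)n$. This yields $1\le3e^{-\delta n/2}$, which is false for large $n_0$. $\square$

For longer windows we need the size of $G_p(z)=(1-z)L_p(z)$. Let $\mu$ be the Möbius function and $M(x)=\sum_{j\le x}\mu(j)$. Möbius inversion gives

$$G_p(z)=\prod_{d=1}^p(1-z^d)^{M(p/d)}.\tag{6}$$

The prime number theorem with its classical error term (Montgomery & Vaughan (2007), Chapter 6) implies

$$M(x)=O\big(x/\log^3(ex)\big)\qquad(x\ge1).\tag{7}$$

**Lemma 6** (Size of the cyclotomic product). *There is an absolute constant $C_1$ such that $\big|\log|L_p(z)|\big|\le C_1p$ for $|z|=e^{-1/p}$, and $\big|\log|G_p'(\xi)|\big|\le C_1p$ for every root $\xi$ of $G_p$.*

*Proof.* Suppose that numbers $u_d\ge0$ satisfy

$$\sum_{d\le N}u_d\le4N\log(ep/N)\qquad(1\le N\le p).\tag{8}$$

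By (7), the range $p/2^{j+1}<d\le p/2^j$ contributes $O(p/(j+1)^2)$ to $\sum_d|M(p/d)|u_d$. The whole sum is therefore $O(p)$.

For $|z|=e^{-1/p}$, we have $\big|\log|1-z^d|\big|\le\log(2p/d)$. These bounds satisfy (8), so (6) proves the first claim.

Now let $\xi=\mathbf e(a/q)$ have order $q\le p$. It is a simple root, so (6) gives

$$\log|G_p'(\xi)|=\sum_{q\mid d}M(p/d)\log d+\sum_{q\nmid d}M(p/d)\log|1-\xi^d|.$$

For $x\ge1$, we have $\sum_{j\le x}M(x/j)=1$ and $\sum_{j\le x}M(x/j)\log j=\psi(x)=O(x)$, where $\psi$ is Chebyshev's function. Hence the first sum equals $\log q+\psi(p/q)=O(p)$.

For the second sum, use $\big|\log|1-\xi^d|\big|\le u_d:=\log(1/\|da/q\|)$, and set $u_d=0$ when $q\mid d$. In one period, $\|da/q\|$ takes each value $i/q$ at most twice. For $N\le q$, this gives

$$\sum_{d\le N}u_d\le2\sum_{i\le N}\log(q/i)\le2N\log(eq/N).$$

For $N>q$, periodicity bounds the sum by $2q\lceil N/q\rceil\le4N$. Thus (8) holds, and the second sum is $O(p)$. $\square$

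*Proof of Theorem 1.* The upper bound is trivial for $k<2p$. Otherwise, take $\ell=k-2p+1$ and

$$m(z)=z^{p-1}\cdot\frac{1+z+\dots+z^{p-1}}p\cdot W_{\ell,1/p}(z).$$

This defines a monotone window of length $k$ whose first $p$ weights equal one. At $\mathbf e(a/q)$ with $1\le|a|\le q/2$ and $q\le p$, the middle factor has modulus at most $1/(2|a|)$. Since $\sum_{a\ne0}1/(4a^2)<1$, Lemma 3 and (4) give $\Delta\le e^{-\pi\ell/p}$. Lemma 2(iii) proves the upper bound.

Now let $w$ be any window of length at most $k$, and write $\epsilon=\mathrm{Gap}_p(w)$. Recall that $m(1)=1$. Lemma 5, (4) and Lemma 2(i) give

$$\Delta\ge\tfrac12e^{-(\pi+\delta)N/p},\qquad \epsilon\ge\tfrac14e^{-(\pi+\delta)N/p},\tag{9}$$

whenever $\max\{k,n_0p\}\le N\le cp^2$. Taking $N=k$ and letting $\delta\to0$ proves the asymptotic statement.

We next show that $\epsilon\ge e^{-O(p)}$ whenever $k<K(p)$. We may assume $\epsilon<1/(2p)$. Lemma 2 and (4) then give $|m|\le4\epsilon$ on $Z_p$, and $|m_t|\le4p\epsilon$ for $t\le p-2$. Let

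$$h(z)=\sum_{t\ge p-1}m_tz^{t-p+1}.$$

Then $|h|\le4p^2\epsilon$ on $Z_p$ and $|h(1)|\ge1-4p^2\epsilon$.

Since $\deg h\le\Sigma_p-2=\deg G_p-2$, the residues of $h/G_p$ sum to zero. That is, $\sum_\xi h(\xi)/G_p'(\xi)=0$, where $\xi$ ranges over $Z_p\cup\{1\}$. Lemma 6 now gives

$$1-4p^2\epsilon\le\Sigma_p\,e^{2C_1p}\cdot4p^2\epsilon,$$

so $\epsilon\ge e^{-O(p)}$.

Finally, fix $\delta=1/2$ and $N=\max\{k,\lceil n_0p\rceil\}$. If $N\le cp^2$, use (9). Otherwise $p=O(1+k/p)$, and we use $\epsilon\ge e^{-O(p)}$. Both cases give the uniform lower bound. $\square$

## D Proof of Proposition 1

Use the MDP of Lemma 2(i), now with $x_j=\mathbf 1\{\nu_{q,j}<1/q\}$ and $b=\bar x-\Delta/2$. Since $\sum_j\nu_{q,j}x_j=\bar x-\Delta\ge0$, we have $b\in[0,1]$.

A policy is determined by its probability $y$ of waiting. By the renewal-reward formula, its suboptimality is

$$\frac{y\,\Delta/2}{y+(1-y)q}\ge\frac{y\Delta}{2p}.$$

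Let $H(y)=Q_w(o,\mathrm{wait})-Q_w(o,\mathrm{go})$ under this policy. Equation (3) gives $H(0)=\Delta/2$. Within one window, the policy departs from always going with probability at most $ky$. Returns lie in $[0,k]$, so $|H(y)-H(0)|\le2k^2y$.

Therefore $H(y)\ge\Delta/4$ for $y\le y_0:=\Delta/(8k^2)$, and no such policy is stable. Under (1), the log-odds of waiting increase by at least $\eta\Delta/4$ whenever $y\le y_0$. Hence $y>y_0$ infinitely often. Both claims follow, since $y_0\Delta/(2p)=\Delta^2/(16pk^2)$. $\square$

## E Proof of Theorem 2

Assume (a). Lemma 2(ii) gives $m_0=\dots=m_{p-2}=0$. Lemma 2(i) and (4) show that $m$ vanishes on $Z_p$. This proves (c).

Assume (c). Then the first $p$ weights equal one, and $\Delta=0$ by (4). Lemma 2(iii) gives $\varepsilon^\sigma=0$. Averaging (2) over $a\sim\sigma$ shows that $U$ solves the Poisson equation. Equation (2) then states that $A_w^\sigma=\bar A^\sigma$, which is (b).

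Assume (b). A deterministic stable policy has $\bar A^\sigma\le0$. Hence $\rho^{\sigma'}-\rho^\sigma=\mathbb E_{d^{\sigma'},\sigma'}[\bar A^\sigma]\le0$ for every $\sigma'$, which is (a).

The last assertion follows from $\deg(z^{p-1}L_p)=K(p)-1$ and $m(1)=1$. $\square$

## F Proof of Theorem 3

By Theorem 2, $K^+(p)-p$ is the least degree of a nonzero multiple of $L_p$ with nonnegative coefficients. Such a multiple is nondecreasing on $(0,1)$. We show that $L_p$ falls by an exponentially large factor on a certain interval near $1$, and that a cofactor of degree $o(p^2)$ cannot compensate.

**Lemma 7** (Failure of monotonicity). *The functions*

$$F_p(x)=\frac xp\,\frac d{dx}\log L_p(e^{-x/p}),\qquad x>0,$$

*are uniformly bounded. They converge pointwise to a continuous function $F$ that is positive somewhere.*

*Proof.* Let $\omega(y)=y/(e^y-1)\in(0,1)$. By (6),

$$F_p(x)=\frac1p\sum_{d\le p}M(p/d)\,\omega(xd/p)-\frac{\omega(x/p)}p.$$

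By (7), the range $p/2^{j+1}<d\le p/2^j$ contributes $O((j+1)^{-3})$, uniformly in $p$ and $x$. This proves uniform boundedness. It also shows that the Riemann sums converge to the continuous function

$$F(x)=\int_0^1M(1/u)\,\omega(xu)\,du.$$

For $\Re s<0$, partial summation of the Dirichlet series of $1/\zeta$ gives

$$\int_0^1M(1/u)\,u^{-s}\,du=\frac1{(1-s)\zeta(1-s)}.$$

Letting $s\uparrow0$, which (7) permits, gives $\int_0^1M(1/u)\,du=0$. We may thus replace $\omega$ by $\omega-1$ in $F$. In particular, $F(x)=O(x)$ near zero.

For $-1<\Re s<0$, we have $\int_0^\infty(\omega(y)-1)y^{s-1}dy=\Gamma(1+s)\zeta(1+s)$ (Titchmarsh (1986), §2.7). Both integrals converge absolutely in this strip, so Fubini's theorem gives

$$\int_0^\infty F(x)\,x^{s-1}dx=\frac{\Gamma(1+s)\,\zeta(1+s)}{(1-s)\,\zeta(1-s)}.\tag{10}$$

The part of the integral over $(0,1)$ is holomorphic for $\Re s>-1$. The right side is regular at every real $s\in(-1,1)$, because the poles at $s=0$ cancel and $\zeta$ has no positive real zero.

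We use Landau's theorem (Montgomery & Vaughan (2007), Lemma 15.1). If a continuous $F$ has constant sign, then $\int_1^\infty F(x)x^{s-1}dx$ is holomorphic in its half-plane of convergence, and is singular at the real boundary point of that half-plane, if there is one.

Suppose $F\le0$ everywhere. Landau's theorem then makes the right side of (10) holomorphic throughout $-1<\Re s<1$. But if $s_0$ is a zero of $\zeta$ with $0<\Re s_0<1$, the right side has a pole at $1-s_0$, since $\Gamma(2-s_0)\zeta(2-s_0)\ne0$. This is a contradiction. $\square$

**Lemma 8** (Slow variation on a large disc). *Let $\kappa$ be continuous, supported in $[-b,b]$, with integral zero. Let $Y\ge(2b+2)^2$. Suppose that $g$ is entire, $g(0)=1$, and $|g(s)|\le e^\Lambda$ for $|s|\le Y$. Then*

$$\Big|\int\kappa(x)\log|g(x)|\,dx\Big|\le\frac{C_\kappa\Lambda}{\log Y},$$

*where $C_\kappa$ depends only on $\kappa$ and $b$.*

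*Proof.* The Poisson–Jensen formula gives

$$\Lambda-\log|g(s)|=H(s)+\sum_a\log\Big|\frac{Y^2-\bar as}{Y(s-a)}\Big|.$$

Here $H\ge0$ is harmonic, and $a$ ranges over the zeros in the open disc, with multiplicity. All terms are nonnegative, and their values at zero sum to $\Lambda$. It therefore suffices to prove $|\int\kappa u|\le C_\kappa u(0)/\log Y$ for each term $u$.

If $u=H$, or if $|a|\ge\sqrt Y$, then $u$ is harmonic in $|s|<\sqrt Y$. Harnack's inequality gives $|u(x)-u(0)|\le4b\,u(0)/\sqrt Y$ on $[-b,b]$. This suffices because $\int\kappa=0$.

If $|a|<\sqrt Y$, then $u(0)\ge\frac12\log Y$, and

$$u(x)=\log Y+\log|1-\bar ax/Y^2|-\log|x-a|.$$

The first term integrates to zero against $\kappa$, and the second is bounded on $[-b,b]$. The integral $\int\kappa(x)\log|x-a|\,dx$ is continuous in $a\in\mathbb C$ and tends to zero at infinity, so it is bounded too. Hence $|\int\kappa u|=O_\kappa(1)$, as required. $\square$

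*Proof of the lower bound.* Suppose that it fails. Then, along a sequence $p\to\infty$, there are nonzero polynomials $h=L_pB$ with nonnegative coefficients and $\deg B=o(p^2)$.

By Lemma 7, we can choose a nonzero smooth $\chi\ge0$ with compact support in $\{x>0:F(x)>0\}$. Integration by parts and dominated convergence give

$$\frac1p\int\chi'(x)\log L_p(e^{-x/p})\,dx\ \longrightarrow\ -\int\chi(x)\frac{F(x)}x\,dx<0.\tag{11}$$

Let $z_0=e^{-1/p}$. Both $h$ and $L_p$ are positive on $(0,1)$, and hence so is $B$. On $|z|=z_0$, nonnegativity of the coefficients gives $|h(z)|\le h(z_0)$. By Lemma 6, $|B(z)|\le e^{2C_1p}B(z_0)$ on this circle. The maximum principle, applied inside and outside the circle, gives

$$|B(z)|\le e^{2C_1p}B(z_0)\max\{1,|z|/z_0\}^{\deg B}.$$

Set $g(s)=B(z_0e^{-s/p})/B(z_0)$ and $Y=p^2/(1+\deg B)$. Then $g(0)=1$, $Y\to\infty$, and $|g(s)|\le e^{(2C_1+1)p}$ for $|s|\le Y$. Lemma 8 with $\kappa(s)=\chi'(s+1)$ gives

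$$\frac1p\int\chi'(x)\log B(e^{-x/p})\,dx\ \longrightarrow\ 0.\tag{12}$$

Adding (11) and (12) shows that $\int\chi'(x)\log h(e^{-x/p})\,dx<0$ for large $p$. However, $\log h(e^{-x/p})$ is nonincreasing in $x$, so integration by parts shows that this integral is nonnegative. This is a contradiction. $\square$

*Proof of the upper bound.* Following Hanson (1972), take Sylvester's sequence $a_1=2$, $a_{i+1}=a_i^2-a_i+1$. Its reciprocals sum to one. For every $x\ge1$,

$$\sum_i\lfloor x/a_i\rfloor=\sum_i\big\lfloor\lfloor x\rfloor/a_i\big\rfloor<\lfloor x\rfloor.\tag{13}$$

The inequality is strict because the floors vanish for large $i$.

Let $n_i=\lfloor p/a_i\rfloor$ and $[n]_z!=\prod_{j=1}^n(1+z+\dots+z^{j-1})$. Form a word of length $p$ with $n_i$ copies of letter $i$, and fill the remaining places with distinct new letters. By MacMahon's formula (Stanley (2012), §1.7), the generating function of its rearrangements by number of inversions is

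$$h(z)=\frac{[p]_z!}{\prod_i[n_i]_z!}.$$

Thus $h$ has nonnegative coefficients. For $2\le q\le p$, the multiplicity of $\Phi_q$ in $h$ is $\lfloor p/q\rfloor-\sum_i\lfloor p/(qa_i)\rfloor$, which is positive by (13). Hence $L_p$ divides $h$. Finally,

$$\deg h=\binom p2-\sum_i\binom{n_i}2\le\frac{p^2}2\Big(1-\frac14-\frac19-\frac1{49}-\frac1{1849}\Big)+O(p).$$

The coefficient of $p^2$ is $0.30896\ldots<0.309$. $\square$

## G Proof of Theorem 4

For the lower bound, we show that random stride lengths produce a whole arc of eigenvalues. Put $u=\lfloor p/5\rfloor$ and $\varrho=6^{-1/u}$.

**Lemma 9** (Eigenvalues of random strides). *If $|\lambda|=\varrho$ and $2\pi/(3u)\le|\arg\lambda|\le\pi$, there is a probability vector $(f_1,\dots,f_p)$ with $\sum_jf_j\lambda^{-j}=1$.*

*Proof.* Let $\alpha=-\arg\lambda$. Fix an angle $\vartheta$, and put $y_j=\cos(\vartheta+j\alpha)$. By the separation theorem, it suffices to find $l\in\{1,\dots,p\}$ with $\varrho^{-l}y_l\le y_0$.

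We use the identity $y_{j-h}+y_{j+h}=2\cos(h\alpha)y_j$. Taking $j=h=2u$ shows that some $j\in\{2u,4u\}$ has $|y_j|\ge|y_0|/3$. Now take $h=\lceil2\pi/(3|\alpha|)\rceil\le u$, for which $\cos(h\alpha)\le-1/2$.

If $y_j\le0$, let $l=j$. Otherwise, one of $l=j\pm h$ has $y_l\le-y_j/2$. In both cases, $u\le l\le5u$ and $y_l\le-|y_0|/6$. Since $\varrho^{-l}\ge6$, we get $\varrho^{-l}y_l\le y_0$. $\square$

*Proof of (i).* The exterior maximum principle gives $1=m(1)\le\varrho^{-k}\max_{|z|=\varrho}|m(z)|$. Apply (5) to $m(\varrho z)$ with $\beta=2/(3u)$, and use $\tan x\le2x$ on $[0,\pi/3]$. Since $u\ge p/9$, some $\lambda$ on the arc of Lemma 9 satisfies

$$|m(\lambda)|\ge\exp\big(-(\log6+2\pi/3)k/u\big)\ge e^{-36k/p}.$$

Take states $0,\dots,p-1$ with $o=0$. The action *go* moves from $j\ge1$ to $j-1$, and from $0$ to $j-1$ with probability $f_j$. Let $\sigma$ be the policy that always goes. The vector $v(j)=\lambda^{-j}$ satisfies $P_\sigma v=\lambda v$ and $|v|\le6^8$. Since $\lambda\ne1$, its stationary mean is zero.

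Choose $c\in\mathbb C$ with $|c|=1$ and $c\,m(\lambda)=|m(\lambda)|$. Let *go* pay $\frac12+\frac12\,6^{-8}\,\Re(c\,v(j))\in[0,1]$ at state $j$. Then

$$\rho^\sigma=\tfrac12,\qquad \big(m(P_\sigma)r_\sigma\big)(o)=\tfrac12+\tfrac12\,6^{-8}|m(\lambda)|.$$

Add the action *wait* at $o$, with reward $b=\frac12+6^{-9}e^{-36k/p}$. The MDP is $p$-cyclic. By (3), $\sigma$ is stable, while always waiting has gain $b$. $\square$

*Proof of (ii).* Fix a policy $\sigma$ and a real function $f$ on states, with stationary mean $\bar f$. Write $\operatorname{sp}(f)=\max f-\min f$. Let $\tau\le p-1$ be the hitting time of $o$, and define

$$h(s)=\mathbb E_s\sum_{t<\tau}\big(f(s_t)-\bar f\big).$$

Then $\operatorname{sp}(h)\le p\operatorname{sp}(f)$ and $f-\bar f=h-P_\sigma h$. At $o$, the latter identity is the renewal-reward formula.

For $S(z)=(4p)^{-1}\sum_{t<4p}z^t$, telescoping gives

$$S(P_\sigma)f=\bar f+\frac{h-P_\sigma^{4p}h}{4p}.$$

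Thus $S(P_\sigma)$ preserves stationary means and shrinks spans by a factor of at least two.

Take $m=S^j$ with $j=\lfloor k/(4p)\rfloor$. This is a monotone window of length at most $k$, and $|\varepsilon^\sigma|\le2^{-j}$ for every policy. Lemma 1 proves the claim for stable policies.

For the algorithm, we follow the reduction of Even-Dar et al. (2009). At each state, (1) is the exponential-weights algorithm with payoffs $Q_w^{\sigma_i}(s,\cdot)\in[0,k]$. Its regret bound (Cesa-Bianchi & Lugosi (2006), Theorem 2.2) gives, for all $s,a$,

$$\frac1T\sum_{i=1}^TA_w^{\sigma_i}(s,a)\le k\sqrt{\frac{\log\bar a}{2T}}.$$

Apply Lemma 1 with $\sigma=\sigma_i$ and a fixed optimal $\sigma'$, and average over $i$. $\square$
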